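\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fid}{\mathsf{F}}
\newcommand{\Div}{\mathsf{Div}}

\title{Stage-wise Readout of Classifier-Free Guidance:\\
Any Fidelity--Diversity Curve Is Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-Free Guidance (CFG) is expected to raise the Inception Score and to lower the entropy of generated samples. Existing theory supports this for Gaussian classes. For general data, it shows that the stochastic sampler lowers the mean reciprocal of the classifier probability. We prove that both expectations fail for multimodal classes, even with exact scores and exact integration. As functions of the guidance scale, the normalized log Inception Score and the normalized entropy can approximate any two continuous functions with values in $[0,1]$, for the deterministic and stochastic samplers at once. The proof follows the three stages of guided sampling. The first stage records the guidance scale in the sample, the second preserves the record, and the third converts it into a prescribed fidelity and diversity. Both effects can already be reversed with two classes on the line. We also identify what survives. Guidance never increases the mean of a convex nondecreasing function of the reciprocal classifier probability. Among inverse moments of the classifier probability, those of order at least one are exactly the ones with such a guarantee.
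\end{abstract}

\section{Introduction}

Conditional diffusion models are usually sampled with \emph{Classifier-Free Guidance} (CFG) \citep{ho}. The method has one parameter, the guidance scale $\omega$, and this parameter is commonly read as a dial between fidelity and diversity. Turning it up should make samples easier to classify, as measured by the Inception Score \citep{salimans}, and should make them less varied. Is this trade-off a property of the algorithm, or only of the data on which it has been tried?

Two lines of work bear on the question. The first takes each class to be Gaussian. There, \citet{wu} prove under suitable conditions that guidance raises classification confidence and lowers differential entropy. The second allows general data but changes the metric. \citet{li} and \citet{jiao} prove that the guided stochastic sampler lowers the mean \emph{reciprocal} of the classifier probability. Li and Jiao describe this choice as technical and present it as an analogue of the Inception Score. Jiao, Chen and Li name the identification of the metrics improved by CFG as a fundamental question. To our knowledge, it has remained open whether guidance always improves the Inception Score itself, whether it always lowers entropy, and whether the reciprocal guarantee holds for deterministic sampling.

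We answer these three questions with the stage-wise view of \citet{jin}. They observe that early guidance draws trajectories toward $\omega$ times the class mean, and that this displacement decides which modes are visited later. They use the observation to explain a loss of diversity. We use it as a way for the data to \emph{measure} $\omega$. In the \emph{Direction Shift} stage, one linear statistic of the sample concentrates at $\omega$. In the \emph{Mode Separation} stage, that statistic freezes. In the \emph{Concentration} stage, the sample meets fine structure that was invisible while the statistic was being set. Different scales therefore visit different modes, and we are free to decide how recognizable and how varied those modes are.

\paragraph{Contributions.}
(i) We show that every continuous fidelity--diversity curve in the unit square is a limit of curves produced by CFG on balanced Gaussian mixtures (Theorem~\ref{thm:main}).
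(ii) We reverse both sides of the trade-off with two classes in one dimension (Proposition~\ref{pro:line}).
(iii) For Gaussian smoothings of bounded data, we extend the reciprocal guarantee to the deterministic sampler and to all convex nondecreasing functions of the reciprocal (Theorem~\ref{thm:convex}). We then show that losses of slower growth have no such guarantee (Theorem~\ref{thm:sharp}).
Appendix~\ref{app:related} discusses earlier work in more detail.

\section{Preliminary}

\subsection{Diffusion Model}

A \emph{model} consists of $K$ labels with prior probabilities $\pi_y>0$, compactly supported probability measures $\nu_y$ on $\R^d$, and a number $\sigma>0$. Its densities are
\[
p(\cdot\mid y)=\nu_y*\mathcal N(0,\sigma^2I),\qquad p=\sum_y\pi_y\,p(\cdot\mid y).
\]
We call $m\sim\nu_y$ a \emph{center} and put $\nu=\sum_y\pi_y\nu_y$. This setting includes finite Gaussian mixtures with a common isotropic covariance. It also includes arbitrary bounded data when sampling stops at noise level $\sigma$.

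We index time by the signal level $\tau\in[0,1/\sigma]$, which increases during sampling. Let $z\sim\mathcal N(0,I)$ be independent of $m$. Write $p_\tau$ and $q_\tau$ for the densities of $\tau m+z$ when $m\sim\nu_y$ and $m\sim\nu$, respectively. Write $D^y_\tau(u)$ and $D_\tau(u)$ for the corresponding denoisers $\E[m\mid \tau m+z=u]$. Differentiating under the integral gives
\begin{equation}\label{eq:tweedie}
\nabla\log p_\tau(u)=\tau D^y_\tau(u)-u,\qquad
\partial_\tau p_\tau+\nabla\!\cdot(p_\tau D^y_\tau)=0,
\end{equation}
and likewise for $(q_\tau,D_\tau)$. By compactness, the denoisers and all their spatial derivatives are bounded.

\subsection{Classifier-Free Guidance}

For $\omega\ge1$, let $D^\omega_\tau=\omega D^y_\tau+(1-\omega)D_\tau$. The guided sampler with noise parameter $\eta\in[0,1]$ is
\begin{equation}\label{eq:sde}
\dd U_\tau=\Big[D^\omega_\tau(U_\tau)+\frac{\eta}{\tau}\big(\tau D^\omega_\tau(U_\tau)-U_\tau\big)\Big]\dd\tau+\sqrt{\frac{2\eta}{\tau}}\,\dd B_\tau,
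\qquad X^\omega:=\sigma U_{1/\sigma}.
\end{equation}
The case $\eta=0$ is the probability flow ODE (DDIM), and $\eta=1$ is the reverse SDE (DDPM) \citep{song,karras}. For example, the flow-matching variable $x_t=(1-t)x_0+tz$ corresponds to $\tau=(\sigma^2+t^2/(1-t)^2)^{-1/2}$ and $U_\tau=\tau x_t/(1-t)$.

The start from pure noise is made precise by the integrated form of \eqref{eq:sde}:
\begin{equation}\label{eq:volterra}
U_\tau=Z_\tau+(1+\eta)\int_0^\tau (s/\tau)^{\eta}\,D^\omega_s(U_s)\,\dd s .
\end{equation}
Here $Z_\tau=\tau^{-\eta}\widetilde B(\tau^{2\eta})\sim\mathcal N(0,I)$ for a standard Brownian motion $\widetilde B$. The kernel in \eqref{eq:volterra} is at most $2$ and integrates to $\tau$, so Picard iteration gives a unique solution. At $\omega=1$ the output has exactly the law $p(\cdot\mid y)$.

\paragraph{Fidelity and diversity.}
The \emph{confidence} of $x$ in class $y$ is the true posterior $c_y(x)=\pi_yp(x\mid y)/p(x)$. Write $c(x)$ for the vector of all confidences. Draw $y\sim\pi$ and then draw $X^\omega$ for that class. The Inception Score is given by
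\[
\log\IS(\omega)=\E\,\KL\big(c(X^\omega)\,\|\,\E c(X^\omega)\big)
=H\big(\E c(X^\omega)\big)-\E H\big(c(X^\omega)\big),
\]
where $H$ is Shannon entropy. It always lies between $1$ and $K$. Let $h_y(\omega)$ be the differential entropy of $X^\omega$ for class $y$. We normalize the two quantities as
\[
\Fid(\omega)=\frac{\log \IS(\omega)}{\log K},\qquad
\Div_y(\omega)=\frac{h_y(\omega)-\frac d2\log(2\pi e\sigma^2)}{d\log 2}.
\]
Thus $\Div_y$ is the entropy in excess of one Gaussian component, in bits per dimension.

\section{Stage-wise Readout of the Guidance Scale in Sampling}

Our models have two spatial scales. The coarse scale carries a weak copy of part of the label, and guidance amplifies this copy in proportion to $\omega$. The fine scale carries further label bits together with random bits. How many bits of each kind are present depends on the strength of the coarse copy.

\begin{assumption}\label{ass}
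Let $n$ be large. The label $y$ is uniform on $\{\pm1\}^n$, so $K=2^n$.

\textbf{(A1) Scales.} Set $\gamma=(\log n)^{-1/8}$, $\ell=\lceil\gamma n\rceil$, $d=\ell+n+n^2$ and $\delta=n^{-3}$. Let $0<\sigma\le n^{-5}$.

\textbf{(A2) Coarse Structure.} Given $y$, the vector $v\in\{\pm1\}^\ell$ has independent entries with $\Pp(v_i=y_i)=(1+\gamma)/2$. For any vector $x$ with at least $\ell$ entries, define
\[
T_y(x)=\frac1{\gamma\ell}\sum_{i\le\ell}x_iy_i .
\]

\textbf{(A3) Fine Structure.} Fix any two \emph{readouts} $a:\R\to\{\ell,\dots,n\}$ and $b:\R\to\{0,\dots,n^2\}$. Let $\zeta$ be uniform on $\{\pm1\}^{n^2}$ and independent of $(y,v)$. Then $\nu_y$ is the law of
\[
m=\big(v,\ \delta\,y^{[a(T)]},\ \delta\,\zeta^{[b(T)]}\big)\in\R^d,\qquad T=T_y(v),
\]
where $x^{[k]}$ keeps the first $k$ entries of $x$ and sets the others to zero.
\end{assumption}

The model depends on neither $\omega$ nor $\eta$, and the unconditional score is that of the true marginal. Fix $\Omega\ge1$. All asymptotic estimates under Assumption~\ref{ass} hold as $n\to\infty$, uniformly in $y$, $\omega\in[1,\Omega]$, $\eta\in[0,1]$, $\sigma$ and the readouts.

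\subsection{First Stage: Direction Shift Records the Scale}

The statistic $T_y$ is the coordinate along the coarse class mean, in units of that mean. The first stage ends at $\tau_1:=\gamma^{-2}$, long before the fine structure can be resolved.

\begin{theorem}[Recording the guidance scale]\label{thm:one}
Under Assumption~\ref{ass},
\[
\E\,\big|T_y(U_{\tau_1}/\tau_1)-\omega\big|=O(\gamma^{1/2}).
\]
\end{theorem}

\paragraph{Interpretation.}
\citet{jin} prove that, for a short initial time, guidance brings trajectories closer in mean square to $\omega$ times the class mean. When the class signal is spread weakly over many coordinates, the projection onto the mean actually reaches this value and concentrates there. A single trajectory then reveals $\omega$.

\subsection{Second Stage: Mode Separation Preserves the Record}

Later in sampling, the conditional and unconditional denoisers depend on the fine structure in a complicated way. The next bound shows that this cannot erase the record.

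\begin{theorem}[Freezing of linear statistics]\label{thm:two}
For every model, $\omega\ge1$, $\eta\in[0,1]$, unit vector $e$ and $0<\tau\le1/\sigma$,
\[
\E\,\big|\langle e,\,X^\omega-U_\tau/\tau\rangle\big|\le\frac{8\omega\sqrt{1+\omega\log(1/\pi_y)}}{\tau}.
\]
In particular, under Assumption~\ref{ass}, $\E|T_y(X^\omega)-\omega|=O(\gamma^{1/2})$.
\end{theorem}

\paragraph{Interpretation.}
In any fixed direction, the remaining movement is controlled by the current noise level $1/\tau$. The bound involves neither the dimension nor the arrangement of the modes. It takes the place of the invariant basin that \citet{jin} construct for two components.

\subsection{Third Stage: Concentration Reads the Record}

The sample finally settles near one center. Let $m^*$ be the center of class $y$ nearest to $X^\omega$, with ties broken by a fixed rule, and let $T^*=T_y(m^*)$.

\begin{theorem}[Readout]\label{thm:three}
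Under Assumption~\ref{ass}, $\E|T^*-\omega|=O(\gamma^{1/2})$. With probability $1-o(1)$,
\[
c_y(X^\omega)=2^{a(T^*)-n}(1+o(1)).
\]
Moreover,
\[
\Fid(\omega)=\frac{\E\,a(T^*)}{n}+O(n^{-1}),\qquad
\Div_y(\omega)=\frac{\E\,b(T^*)}{n^2}+O(n^{-1/4}).
\]
\end{theorem}

\paragraph{Interpretation.}
Fidelity counts the label bits at the selected mode, and diversity counts its random bits. Guidance may still contract samples within a mode, but here that effect is of lower order.

\subsection{Summary across stages}

Stage I sets $T_y$ close to $\omega$. Stage II keeps it there. Stage III evaluates the two readouts at that value. Since the readouts are arbitrary, we obtain our main result.

\begin{theorem}[Any fidelity--diversity curve is possible]\label{thm:main}
Let $\theta,\kappa:[1,\infty)\to[0,1]$ be continuous. There is a sequence of models, with $K=2^n$ equally likely classes that are finite Gaussian mixtures in dimension $O(n^2)$, such that for every $\Omega$,
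\[
\sup_{\omega\in[1,\Omega]}\ \sup_{\eta\in[0,1]}\ \max_y\
\Big(|\Fid(\omega)-\theta(\omega)|+|\Div_y(\omega)-\kappa(\omega)|\Big)\longrightarrow0 .
\]
For every class, $\log c_y(X^\omega)/\log K\to\theta(\omega)-1$ in probability. If $\theta=1$ on a neighborhood of $\omega$ in $[1,\infty)$, then $c_y(X^\omega)\to1$ in probability.
\end{theorem}

\paragraph{Interpretation.}
Take $(\theta,\kappa)=(1,0)$ near $\omega=1$ and $(\theta,\kappa)=(0,1)$ for $\omega\ge1.01$. Unguided samples are then recognized with confidence tending to one, and the Inception Score is $K^{1-o(1)}$. At every scale in $[1.01,\Omega]$, confidence tends to zero for all classes, the Inception Score is $K^{o(1)}$, and entropy has risen by almost one bit per dimension. Other choices make both quantities rise, both fall, or oscillate independently of each other.

\section{Consequences}

The models above have exponentially many classes and components, and our error bounds decay slowly. We first show that the reversal needs neither high dimension nor many classes. We then determine which guarantees remain available.

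\subsection{Validation on the line.}

Let $y=\pm1$ be equally likely, and let $\xi$ be uniform on $\{\delta j/J:1\le j\le J\}$. Here $\delta$, $J$ and $\sigma$ are free parameters. Given $y$, choose the center in $\R$ as
\begin{equation}\label{eq:line}
m=\begin{cases}
y\delta&\text{with probability }1/2,\\
y(1-\xi)&\text{with probability }3/8,\\
-y(1-\xi)&\text{with probability }1/8.
\end{cases}
\end{equation}

\begin{proposition}[Reversal with two classes]\label{pro:line}
Let $1<\omega_0\le\Omega$. There is $\delta>0$ such that, for every $J\ge1$ and all sufficiently small $\sigma$, the model \eqref{eq:line} satisfies
\[
\IS(\omega)<\IS(1)\qquad\text{for all }\omega\in[\omega_0,\Omega],\ \eta\in[0,1].
\]
If $J$ is large enough, then also $h_y(\omega)>h_y(1)$ for both classes on the same range.
\end{proposition}

The inner centers identify the class perfectly, but at high noise they merge and look uninformative. Guidance moves mass from them to the outer centers, which are ambiguous. With $J=1$, four centers suffice to lower the Inception Score.

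\subsection{Methodological implications.}

Although typical confidence can fall, guidance does control the samples of very low confidence.

\begin{theorem}[Losses that guidance never worsens]\label{thm:convex}
For every model, class $y$, $\omega\ge1$, $\eta\in[0,1]$, and convex nondecreasing $\psi:[1,\infty)\to\R$,
\[
\E\,\psi\big(1/c_y(X^\omega)\big)\le\E\,\psi\big(1/c_y(X^1)\big).
\]
\end{theorem}

For $\eta=1$ and linear $\psi$, this is the comparison of \citet{li} and \citet{jiao}, who also allow unbounded data. The next result shows that the growth of their loss is necessary.

\begin{theorem}[Slower losses have no guarantee]\label{thm:sharp}
Let $\Phi:(0,1]\to[0,\infty)$ be nonincreasing and not identically zero, with $\Phi(t)\to0$ as $t\to1$ and $t\,\Phi(t)\to0$ as $t\to0$. For all $1<\omega_0\le\Omega$ and $M\ge1$, there is a finite Gaussian mixture model with equally likely classes such that
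\[
\E\,\Phi\big(c_y(X^\omega)\big)>M\,\E\,\Phi\big(c_y(X^1)\big)
\qquad\text{for all }y,\ \omega\in[\omega_0,\Omega],\ \eta\in[0,1].
\]
\end{theorem}

Examples are $1-t$, $-\log t$, $\one\{t<1/2\}$, and $t^{-r}-1$ with $0<r<1$. Together the two theorems give an exact threshold. For any fixed $\omega>1$, $\eta\in[0,1]$ and $r>0$,
\[
\E\,c_y(X^\omega)^{-r}\le\E\,c_y(X^1)^{-r}\ \text{ for every model}
\quad\Longleftrightarrow\quad r\ge1 .
\]

\section{Conclusion}

The fidelity--diversity trade-off of CFG depends on the data. Guidance selects modes through coarse statistics, while confidence and entropy can be decided by fine structure. When the two scales are decoupled, any continuous curve can be approximated. A proof of the usual trade-off for natural data must therefore use some property that rules out such decoupling. Our results concern constant guidance, exact scores, continuous time and the true posterior as classifier. We have not run experiments, and we do not claim that the reversal is typical of image data.

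\appendix
\section{Related Work}\label{app:related}

\citet{wu} establish the increase of confidence and the decrease of entropy when each class is one component of a Gaussian mixture. \citet{ventura} study mean expansion and variance shrinkage with many Gaussian classes. \citet{bradley} and \citet{chid} show that CFG does not sample the tilted distribution. The latter also show that score error can make strong guidance leave the support. Our reversals need neither score error nor a large scale.

For multimodal classes, \citet{jin} introduce the three stages on which our construction is built. \citet{pfrommer} derive closed forms when the component means lie on an ellipsoid. Both papers take the unconditional distribution to be Gaussian and explain mode collapse.

For general data, the closest results are those of \citet{li} and \citet{jiao}. They use the fact that the reciprocal confidence is a martingale along the unguided reverse SDE. Li and Jiao also observe numerically that guidance can lower the confidence of some individual samples. Our counterexamples concern averages over samples and over classes. \citet{chen} and \citet{metzer} study information-theoretic balances between alignment and closeness to the data distribution.

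The potential $V$ in Lemma~\ref{lem:key} is known. It is the Feynman--Kac weight of \citet{skreta}, and \citet{jiang} use it to write the density of the guided ODE as a path integral. We claim no novelty for this calculation. We prove the form we need in order to cover all $\eta$ and the start from pure noise. The form of Theorem~\ref{thm:main}, and our title, echo the theorem of \citet{gps} on GMRES.

\section{Proof of Theorems and Proposition}

All the proofs use one comparison with the unnormalized tilted density. Define
\[
f_\tau=p_\tau^{\,\omega}q_\tau^{1-\omega},\qquad
V_\tau=\omega(\omega-1)\,\tau\,|D^y_\tau-D_\tau|^2\ge0 .
\]

\begin{lemma}\label{lem:key}
For every model, $\omega\ge1$, $\eta\in[0,1]$, $0<\tau\le1/\sigma$ and Borel function $\chi\ge0$,
\begin{equation}\label{eq:key}
\E\Big[\chi(U_\tau)\Big(1+\int_0^\tau V_s(U_s)\,\dd s\Big)\Big]\le\int\chi f_\tau .
\end{equation}
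Hence $U_\tau$ has a density $\rho_\tau$. Since $p_\tau\le q_\tau/\pi_y$, it satisfies
\begin{equation}\label{eq:dom}
\rho_\tau\le f_\tau\le\min\{\pi_y^{1-\omega}p_\tau,\ \pi_y^{-\omega}q_\tau\}.
\end{equation}
In particular, $\rho_\tau=p_\tau$ when $\omega=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:tweedie}, $\nabla\log f=\tau D^\omega-u$ and
\[
\partial_\tau\log f+\nabla\!\cdot D^\omega+D^\omega\!\cdot\nabla\log f
=\tau\big(|D^\omega|^2-\omega|D^y|^2-(1-\omega)|D|^2\big)=V .
\]
The generator of \eqref{eq:sde} is $\mathcal L=D^\omega\cdot\nabla+\frac\eta\tau(\Delta+\nabla\log f\cdot\nabla)$. The adjoint of its second part annihilates $f$. Thus $\partial_\tau f=\mathcal L^*f+Vf$.

It suffices to treat $0\le\chi\in C_c^\infty$. For $0<s\le\tau$, let $k_s(u)$ be the expectation of $\chi$ at time $\tau$ when \eqref{eq:sde} starts from $u$ at time $s$. On $[\varepsilon,\tau]$ the drift is smooth with bounded spatial derivatives. So $k$ has bounded spatial derivatives and solves $\partial_sk+\mathcal Lk=0$. The function $f_s\le\pi_y^{1-\omega}p_s$ and its derivatives have Gaussian decay. Integration by parts gives
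\begin{equation}\label{eq:duality}
\int\chi f_\tau=\int k_\varepsilon f_\varepsilon+\int_\varepsilon^\tau\!\!\int k_sV_sf_s\,\dd u\,\dd s .
\end{equation}

Let $\varphi$ be the standard Gaussian density. Since $f_\varepsilon\to\varphi$ pointwise, $\int(\varphi-f_\varepsilon)_+\to0$. Also, $\int k_\varepsilon\varphi=\E\chi(U^{(\varepsilon)}_\tau)$, where $U^{(\varepsilon)}$ solves \eqref{eq:volterra} with lower limit $\varepsilon$. Gr\"onwall's inequality gives $|U^{(\varepsilon)}_\tau-U_\tau|\le C\varepsilon$. Therefore
\[
\liminf_{\varepsilon\to0}\int k_\varepsilon f_\varepsilon\ge\E\chi(U_\tau).
\]
Dropping the last term of \eqref{eq:duality} proves $\rho_\tau\le f_\tau$ for every $\tau$. Now keep that term, and use $f_s\ge\rho_s$ and the Markov property to get $\int k_sV_sf_s\ge\E[\chi(U_\tau)V_s(U_s)]$. Letting $\varepsilon\to0$ proves \eqref{eq:key}.
\end{proof}

Taking $\tau=1/\sigma$ and rescaling, the density $\rho$ of $X^\omega$ satisfies
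\begin{equation}\label{eq:out}
\frac{\rho(x)}{p(x\mid y)}\le\Big(\frac{c_y(x)}{\pi_y}\Big)^{\omega-1}\le\pi_y^{1-\omega}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{Proof Sketch.}
Without the fine structure, the coarse coordinates evolve independently, and Lemma~\ref{lem:key} determines each mean to first order in $\gamma$. The fine structure has a negligible effect before $\tau_1$.

\begin{proof}
\emph{(A) One coordinate.}
Consider the scalar model with two equally likely classes $\pm$ and centers $\pm1$, in which the center agrees with the class with probability $(1+\gamma)/2$. For class $+$, the conditional and unconditional denoisers are $\tanh(\tau u+\beta)$ and $\tanh(\tau u)$, where $\tanh\beta=\gamma$. We mark the densities of this model with bars. Since $\bar p_\tau=\bar q_\tau\,(1+\gamma\tanh\tau u)$,
\[
\bar f_\tau=\bar q_\tau\,\big(1+\omega\gamma\tanh\tau u+O(\gamma^2)\big)
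\]
uniformly in $u$ and $\tau$. The density $\bar q_\tau$ is even, and $\int(u/\tau)\tanh(\tau u)\,\bar q_\tau=\E[(m+z/\tau)m]=1$. For $\tau\ge1$ it follows that
\[
\int\bar f_\tau=1+O(\gamma^2),\qquad
\int\frac u\tau\,\bar f_\tau=\omega\gamma+O(\gamma^2),\qquad
\int\Big(\frac u\tau\Big)^4\bar f_\tau=O(1).
\]
By Lemma~\ref{lem:key}, $\bar f_\tau-\bar\rho_\tau$ is nonnegative, so its mass is $O(\gamma^2)$. H\"older's inequality gives $\int|u/\tau|(\bar f_\tau-\bar\rho_\tau)=O(\gamma^{3/2})$. Under $\bar\rho_\tau$, the variable $u/\tau$ thus has mean $\omega\gamma+O(\gamma^{3/2})$ and variance $O(1)$.

\emph{(B) The product process.}
Let $\bar U\in\R^\ell$ solve \eqref{eq:volterra} with the first $\ell$ coordinates of $Z$ and with the field
\[
\bar D^\omega_\tau(u)_i=\omega\tanh(\tau u_i+\beta y_i)+(1-\omega)\tanh(\tau u_i).
\]
The processes $y_i\bar U_i$ are independent copies of the scalar sampler in (A). Hence
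\begin{equation}\label{eq:product}
\E\,|T_y(\bar U_{\tau_1}/\tau_1)-\omega|=O(\gamma^{1/2})+O\big(1/(\gamma\sqrt\ell)\big)=O(\gamma^{1/2}).
\end{equation}

\emph{(C) Removing the fine structure.}
Write $u=(u',u'')$ and $m=(v,m'')$, with $u'\in\R^\ell$ and $|m''|\le\delta\sqrt d$. Since $|v|^2=\ell$ is constant, the posterior of $m$ under either $\nu_y$ or $\nu$ is proportional to the prior times
\[
\exp\big(\tau\langle u',v\rangle\big)\cdot\exp\big(\tau\langle u'',m''\rangle-\tau^2|m''|^2/2\big).
\]
If the second factor is deleted, the mean of $v_i$ is $\tanh(\tau u_i+\beta y_i)$ under $\nu_y$ and $\tanh(\tau u_i)$ under $\nu$. The exponent of that factor is bounded in absolute value by
\[
R_\tau(u)=\tau\delta\sqrt d\,|u|+\tau^2\delta^2d/2 .
\]
Deleting it therefore changes the posterior by at most $1-e^{-2R_\tau(u)}\le2R_\tau(u)$ in total variation. So the first block of $D^\omega_\tau(u)$ is within $8\Omega\sqrt\ell\,R_\tau(u)$ of $\bar D^\omega_\tau(u')$.

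For $\tau\le\tau_1$, equation \eqref{eq:volterra} gives $\E|U_\tau|\le\sqrt d+2\Omega\tau(\sqrt\ell+1)=O(n)$. The expected error in the field is thus at most some $\epsilon_n=O(\tau_1n^{-1/2})$. The field $\bar D^\omega_\tau$ is $2\Omega\tau$-Lipschitz, so
\[
\E|U'_\tau-\bar U_\tau|\le2\int_0^\tau\big(2\Omega s\,\E|U'_s-\bar U_s|+\epsilon_n\big)\,\dd s .
\]
Since $\tau_1^2=\sqrt{\log n}$, Gr\"onwall's inequality yields
\[
\E|U'_{\tau_1}-\bar U_{\tau_1}|\le2\tau_1\epsilon_ne^{2\Omega\tau_1^2}=n^{-1/2+o(1)}.
\]
The functional $T_y$ has norm $1/(\gamma\sqrt\ell)\le1$. Combining this with \eqref{eq:product} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Proof Sketch.}
Each score is sub-Gaussian under its own distribution. The change of measure in \eqref{eq:dom} therefore costs only the square root of a logarithm.

\begin{proof}
We have $\nabla\log p_s(u)=-\E[z\mid sm+z=u]$. Conditional Jensen gives
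\[
\int\exp\big(\langle e,\nabla\log p_s\rangle^2/4\big)\,p_s\le\E\exp\big(\langle e,z\rangle^2/4\big)=\sqrt2 .
\]
By \eqref{eq:dom} and Jensen's inequality again,
\[
\E\langle e,\nabla\log p_s(U_s)\rangle^2\le4\log(\sqrt2\,\pi_y^{-\omega})\le\Lambda:=4\big(1+\omega\log(1/\pi_y)\big).
\]
The same argument applies to $q_s$. From \eqref{eq:sde},
\[
\dd(U_s/s)=\frac{1+\eta}{s^2}\big(\omega\nabla\log p_s+(1-\omega)\nabla\log q_s\big)(U_s)\,\dd s+\sqrt{2\eta}\,s^{-3/2}\,\dd B_s .
\]
Project onto $e$ and integrate from $\tau$ to $1/\sigma$. The drift contributes at most $2(2\omega-1)\sqrt\Lambda/\tau$ in $L^1$. The stochastic integral has variance at most $1/\tau^2$. The total is at most $4\omega\sqrt\Lambda/\tau$, which is the stated bound.

Under Assumption~\ref{ass}, take $e=\ell^{-1/2}(y_1,\dots,y_\ell,0,\dots,0)$ and $\tau=\tau_1$. Then
\[
\E|T_y(X^\omega)-T_y(U_{\tau_1}/\tau_1)|=O\Big(\frac{\sqrt n}{\tau_1\gamma\sqrt\ell}\Big)=O(\gamma^{1/2}).
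\]
Theorem~\ref{thm:one} gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{Proof Sketch.}
Gaussian concentration in dimension $d\ge n^2$ is strong enough to survive the factor $K^{\omega-1}=e^{O(n)}$ in \eqref{eq:out}. The sample therefore identifies its center, and both metrics reduce to counting bits.

\begin{proof}
Write $X=X^\omega$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Distinct centers in the support of $\nu$ are at distance at least $\delta$. For $x\in\R^d$, let $m(x)$ be the nearest center of class $y$, and put
\[
N(x)=|x-m(x)|^2/\sigma^2,\qquad G=\{x:|N(x)-d|\le n^{7/4}\}.
\]

\emph{(A) Localization.}
Let $x=m+\sigma z$ have law $p(\cdot\mid y)$. Then $N(x)\le|z|^2$. Equality holds when $|z|^2\le2d$, because $\sigma\sqrt{2d}<\delta/2$. We use the chi-square bound $\Pp(\big||z|^2-d\big|>t)\le2e^{-t^2/(8d)}$, valid for $0<t<d$. It shows that $G^c$ has probability at most $2e^{-n^{3/2}/16}$ under $p(\cdot\mid y)$. Under the same law, $\E(N-d)^2=O(d^2)$. By \eqref{eq:out} and Cauchy--Schwarz,
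\begin{equation}\label{eq:good}
\Pp(X\notin G)\le e^{-n},\qquad \E|N(X)-d|=O(n^{7/4}).
\end{equation}
Thus $\E|T_y(X)-T^*|\le\E|X-m^*|=O(\sigma n)$. Theorem~\ref{thm:two} now gives $\E|T^*-\omega|=O(\gamma^{1/2})$.

\emph{(B) Confidence.}
Abbreviate $a=a(T^*)$ and $b=b(T^*)$. The center $m^*$ displays $v$, the numbers $a$ and $b$, and the first $a$ bits of $y$. A label $y'$ that differs from $y$ in one of those bits cannot produce $m^*$. If $y'$ agrees with $y$ in those bits, then $a\ge\ell$ gives $T_{y'}(v)=T_y(v)$, and
\[
\nu_{y'}(m^*)=\nu_y(m^*)=\Pp(v\mid y)\,2^{-b}\in[4^{-\ell}2^{-b},\,2^{-b}].
\]
So the posterior of the label given the center $m^*$ is uniform on $2^{n-a}$ labels, including $y$.

Suppose $X\in G$. Every other center $m'$ of $\nu$ has $|X-m'|\ge\delta/2$, so
\[
\varphi_\sigma(X-m')/\varphi_\sigma(X-m^*)\le\exp\big(d-\delta^2/(8\sigma^2)\big)\le e^{-n^4/9}.
\]
Hence, for every $y'$,
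\begin{equation}\label{eq:local}
p(X\mid y')=\varphi_\sigma(X-m^*)\big[\nu_{y'}(m^*)+O(e^{-n^4/9})\big].
\end{equation}
Since $\nu(m^*)\ge e^{-O(n^2)}$, the vector $c(X)$ is within $e^{-n^4/10}$ in total variation of the uniform posterior above. In particular, $c_y(X)=2^{a-n}(1+o(1))$.

\emph{(C) Inception Score.}
By Fano's inequality, two laws on $K$ points at total variation distance $\epsilon$ have entropies within $\epsilon\log K+\log2$. So (B) and \eqref{eq:good} give
\[
\E H(c(X))=\big(n-\E a(T^*)\big)\log2+O(1).
\]
For $\varsigma\in\{\pm1\}^n$, multiply the $i$th coordinates of the first two blocks by $\varsigma_i$. This orthogonal map sends $\nu_y$ to $\nu_{\varsigma y}$, preserves $\nu$, and preserves the law of the noise. It therefore sends the sampler for $y$ to the sampler for $\varsigma y$, and permutes the confidences accordingly. These maps act transitively on the labels. Thus the law of $T^*$ does not depend on $y$, and $\E c(X)$ is uniform once $y$ is averaged. It follows that $\log\IS(\omega)=\E a(T^*)\log2+O(1)$.

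\emph{(D) Entropy.}
Put $W(x)=-\log\big[p(x\mid y)/\varphi_\sigma(x-m(x))\big]$. Since $m(x)$ is the nearest center, $0\le W(x)\le-\log\nu_y(m(x))=O(n^2)$. By the definition of relative entropy,
\begin{equation}\label{eq:entropy}
h_y(\omega)=\frac d2\log(2\pi\sigma^2)+\frac12\E N(X)+\E W(X)-\KL\big(\rho\,\|\,p(\cdot\mid y)\big).
\end{equation}
By \eqref{eq:out}, the relative entropy lies in $[0,(\omega-1)\log K]$. On $G$, equation \eqref{eq:local} gives $W=b\log2+O(n)$. Together with \eqref{eq:good}, this yields
\[
h_y(\omega)=\frac d2\log(2\pi e\sigma^2)+\E b(T^*)\log2+O(n^{7/4}).
\]
Finally, use $d=n^2+O(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Extend $\theta$ and $\kappa$ to $(-\infty,1]$ by their values at $1$. In Assumption~\ref{ass}, take
\[
\sigma=n^{-5},\qquad a(T)=\max\{\ell,\lfloor n\theta(T)\rfloor\},\qquad b(T)=\lfloor n^2\kappa(T)\rfloor .
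\]
Then $a/n\to\theta$ and $b/n^2\to\kappa$ uniformly, since $\ell/n\to0$. Both limits are bounded on $\R$ and uniformly continuous on $[0,\Omega+1]$. By Theorem~\ref{thm:three}, $T^*-\omega\to0$ in probability, uniformly in $y$, $\omega\le\Omega$ and $\eta$. So $a(T^*)/n\to\theta(\omega)$ and $b(T^*)/n^2\to\kappa(\omega)$ in $L^1$, with the same uniformity. If $\theta=1$ near $\omega$, then $a(T^*)=n$ with probability tending to one. All the claims now follow from the formulas in Theorem~\ref{thm:three}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:line}}

\paragraph{Proof Sketch.}
After the three clusters separate, and before the two inner centers do, the tilt gives the inner cluster no extra mass. The potential $V$ removes a fixed amount of mass from it. By Theorem~\ref{thm:two}, that mass does not return.

\begin{proof}
By symmetry, we may take $y=+1$. All estimates are uniform in $\omega\in[\omega_0,\Omega]$ and $\eta\in[0,1]$.

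\emph{(A) Loss of inner mass.}
At $\delta=0$, the measure $\nu$ gives masses $\frac14,\frac12,\frac14$ to $-1,0,1$, and $\dd\nu_+/\dd\nu=1+m/2$. Hence
\[
\frac{p_s}{q_s}=1+\frac{D_s}{2},\qquad D^+_s-D_s=\frac{\operatorname{Var}_\nu(m\mid sm+z=u)}{2+D_s}>0 .
\]
Each center is within $\delta$ of its position at $\delta=0$. So, as $\delta\to0$, the densities and denoisers converge uniformly in $J$ and on compact sets of $(s,u)$. There is thus $\lambda_0>0$ such that, for all small $\delta$ and all $J$,
\[
V_s(u)\ge\lambda_0\qquad\text{when }s\in[1,2],\ |u|\le4\Omega+2 .
\]
For these $s$, equation \eqref{eq:volterra} gives $|U_s|\le|Z_s|+4\Omega$. Hence $\Pp(|U_s|>4\Omega+2)\le1/4$.

For $\tau\ge2$, let $A=\{|U_\tau|<\tau/2\}$. Inequality \eqref{eq:key} gives
\[
\Pp(A)+\lambda_0\Big(\Pp(A)-\frac14\Big)\le I(\tau,\delta):=\int_{|u|<\tau/2}p_\tau\max\{1,p_\tau/q_\tau\}^{\Omega}.
\]
Since $p_\tau/q_\tau\le2$, dominated convergence gives $I(\tau,\delta)\to I(\tau,0)$ as $\delta\to0$, uniformly in $J$. Also $I(\tau,0)\to1/2$ as $\tau\to\infty$. Indeed, the centers $\pm1$ contribute $o(1)$, while for the center $0$ we have $D_\tau(z)\to0$ for each $z$.

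Put $\lambda_1=\lambda_0/(8+8\lambda_0)$. In this iterated limit, the upper bound on $\Pp(A)$ tends to $\frac12-2\lambda_1$. Theorem~\ref{thm:two} and Markov's inequality give $\Pp(|X^\omega|<\frac14)\le\Pp(A)+C_\Omega/\tau$. Choose $\tau$ large and then $\delta<1/8$ small. For all $J$ and all $\sigma\le1/\tau$, we obtain
\begin{equation}\label{eq:outer}
P_\omega:=\Pp\big(|X^\omega|\ge\tfrac14\big)\ge\tfrac12+\lambda_1 .
\end{equation}

\emph{(B) The two metrics.}
Fix $\delta$ and $J$, and let $\sigma\to0$. The unguided sampler has $P_1\to1/2$. Let $H_0>0$ be the entropy of $(\frac34,\frac14)$. The label posterior has entropy $0$ at an inner center and $H_0$ at an outer center. Thus
\[
H(c(x))-H_0\one\{|x|\ge\tfrac14\}\longrightarrow0\quad\text{in }L^1(p(\cdot\mid y)).
\]
By \eqref{eq:out}, the same holds in $L^1(\rho)$, uniformly in $\omega\in[1,\Omega]$ and $\eta$. The averaged posterior is uniform by symmetry, so
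\[
\log\IS(\omega)=\log2-H_0P_\omega+o(1).
\]
With \eqref{eq:outer}, this proves the first claim.

For the second claim, use the identity \eqref{eq:entropy}, which holds for any finite mixture. By \eqref{eq:out}, $\E N(X^\omega)\le2^\Omega$ and the relative entropy is at most $\Omega\log2$. The function $W$ lies in $[0,\log(8J)]$, and $W+\log\nu_y(m(\cdot))\to0$ in $L^1(p(\cdot\mid y))$, hence in $L^1(\rho)$. The center weights are $1/2$, $3/(8J)$ and $1/(8J)$. So, for small $\sigma$ and $\omega\in[1,\Omega]$,
\[
|h_y(\omega)-\log\sigma-P_\omega\log J|\le C'_\Omega,
\]
with $C'_\Omega$ independent of $J$. Therefore $h_y(\omega)-h_y(1)\ge\frac12\lambda_1\log J-2C'_\Omega$ for $\omega\in[\omega_0,\Omega]$ and small $\sigma$. This is positive when $J$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Proof Sketch.}
It is enough to treat hinge functions. For each hinge, \eqref{eq:out} yields a pointwise inequality whose correction terms have mean zero.

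\begin{proof}
Assume $w:=\omega-1>0$. Put $g=\pi_y/c_y=p/p(\cdot\mid y)$ and $L=\rho/p(\cdot\mid y)$. Write $\E_1$ for expectation under $p(\cdot\mid y)$. Then
\[
\E_1g=\E_1L=1,\qquad 0\le L\le g^{-w}.
\]
A convex nondecreasing function on $[1,\infty)$ is a constant plus a nonnegative mixture of hinges. By Tonelli's theorem, it suffices to prove $\E_1[(L-1)(g-k)_+]\le0$ for each $k>0$. For $k\ge1$ this holds because $L\le1$ wherever $g\ge1$.

For $0<k<1$, put $j=1-k$ and $\lambda=wj/(1+wj)\in(0,1)$. We claim that
\begin{equation}\label{eq:hinge}
(L-1)\big((g-k)_+-j\lambda\big)\le\lambda(1-g).
\end{equation}
Taking $\E_1$ in \eqref{eq:hinge} completes the proof.

If $(g-k)_+\le j\lambda$, the left side is largest at $L=0$. There it equals
\[
j\lambda-(g-k)_+\le j\lambda-\lambda(g-k)=\lambda(1-g).
\]
Otherwise it is largest at $L=g^{-w}$, and \eqref{eq:hinge} reduces to $g^{-w}(g-k-j\lambda)\le(1-\lambda)(g-k)$. After multiplication by $g^w(1+wj)$, this becomes
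\[
wj(g-1)\le(g^w-1)(g-k).
\]
The right side equals $j\,g(g^w-1)+k(g-1)(g^w-1)$. Its second term is nonnegative, and $g(g^w-1)\ge w(g-1)$ by Bernoulli's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Proof Sketch.}
We hide a fixed number of label bits at the modes that guidance visits. The growth condition prevents rare unguided samples from dominating the loss.

\begin{proof}
Choose an integer $k\ge1$ with $\Phi(2^{1-k})>0$. In Assumption~\ref{ass}, take $b=0$ and
\[
a(T)=\begin{cases}n,&T\le(1+\omega_0)/2,\\ n-k,&T>(1+\omega_0)/2.\end{cases}
\]
By Theorem~\ref{thm:three}, for all large $n$,
\begin{equation}\label{eq:guidedloss}
\E\Phi(c_y(X^\omega))\ge\tfrac12\Phi(2^{1-k}),
\end{equation}
uniformly in $y$, $\omega\in[\omega_0,\Omega]$, $\eta$ and $\sigma\le n^{-5}$.

Without guidance, we may write $X^1=m+\sigma z$ with $m\sim\nu_y$. The variable $T=T_y(v)$ has mean $1$ and variance at most $1/(\gamma^2\ell)$. So $\epsilon_n:=\Pp(a(T)=n-k)\to0$. Fix $n$ and let $\sigma\to0$. Then $c_y(X^1)\to2^{a(T)-n}$ almost surely. Since $\E[1/c_y(X^1)]=K$ for every $\sigma$,
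\[
\E\big[\Phi(c_y(X^1))\,\one\{c_y(X^1)<t_0\}\big]\le K\sup_{t<t_0}t\,\Phi(t),
\]
and the right side tends to zero with $t_0$. As $\Phi$ is bounded on $[t_0,1]$, the losses are uniformly integrable. Using monotonicity and $\Phi(t)\to0$ as $t\to1$, we obtain
\[
\limsup_{\sigma\to0}\E\Phi(c_y(X^1))\le\epsilon_n\Phi(2^{-k-1}).
\]
Choose $n$ so large that $M$ times this bound is less than the right side of \eqref{eq:guidedloss}. Then choose $\sigma$ small.
\end{proof}

\end{document}
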